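# When input changes the avalanche exponent: critical long-range networks with finitely many rounds of input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avalanches in a critical, fully connected neuronal network have size exponent $3/2$. Das and Levina found that input proportional to the avalanche size lowers it to $5/4$, and they expected input to lower the exponent in other universality classes as well. We determine when this happens in a family of spatial networks containing both mean-field and non-mean-field classes. Neurons sit on $\mathbb Z^d$, fire at most once, and transmit activity through critical long-range percolation with kernel $|x|^{-d-\alpha}$. For a fixed number $k$ of rounds, every firing brings external inputs, displaced according to a kernel of order $|x|^{-d-\sigma}$. Assuming $\alpha<1$, or $\alpha<2$ and $\alpha\le d/3$, we compute the tail exponent of the avalanche size for all $d$, $\sigma$ and $k$. It never depends on the strength of the input. Input changes it if and only if $d>3\alpha$ or $\sigma<\alpha$. Thus, at and below the upper critical dimension, input that is as local as the connections leaves the exponent unchanged. Among the networks with undriven exponent $3/2$, one round of input gives $5/4$ exactly when $d\ge4\alpha$, and every value between $5/4$ and $3/2$ occurs.

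## 1 Introduction

Bursts of cortical activity, known as neuronal avalanches, have sizes that approximately follow a power law with exponent $3/2$ [4]. This is the exponent of a critical branching process, and it is a central argument for the view that the cortex operates near a phase transition. Classical models of criticality [3] assume a separation of timescales: nothing enters the system until the current avalanche has ended. A working brain does not satisfy this assumption. It is therefore important to know which exponents survive when input arrives during an avalanche.

Das and Levina [6] studied this question in a fully connected network. In their Levels Model an avalanche brings a number of inputs proportional to its size, and these inputs start a second cascade. The total size has exponent $5/4$, whatever the constant of proportionality. This is close to the value $1.3$ measured in monkeys performing a task [16]. They expected the direction of the change to persist in other universality classes, and they left the role of network topology open.

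The mechanism is well understood when cascades do not overlap. Chains of critical branching populations give the exponents $1+2^{-m}$ [14], and a related structure appears in critical first-passage percolation on random graphs [5]. In space, however, cascades started near one another compete for the same neurons. The closest spatial results that we know concern finite-range percolation. In the plane, a fixed number of defects changes arm probabilities only by logarithmic factors [13]. In high dimensions, the chance that a set touches a large cluster is governed by its capacity rather than its cardinality [2]. Other ways of relaxing timescale separation, by a constant driving rate [15] or by spontaneous activation [12], lead to different problems.

Here we carry the protocol of [6] over to networks with distance-dependent connections, and we find the exponent exactly in the range of parameters (1) below. The undriven networks form a continuum of universality classes, whose exponents were recently determined by Hutchcroft [8, 9, 10]. We show that the value $5/4$ requires more than mean-field behavior. We also show that in non-mean-field classes the exponent changes only if the input is spread more widely than the network's own connections.

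## 2 Models

### 2.1 The spatial branching model

There is a neuron at every site of $\mathbb Z^d$, $d\ge1$. Distinct neurons $x,y$ are joined by a *link* with probability $1-\exp(-\beta|x-y|^{-d-\alpha})$, independently for different pairs, where $\alpha>0$. A firing neuron excites all neurons linked to it and then stays refractory until the avalanche is over. This is a spatial version of the branching model [11], with the refractory rule of the Levels Model.

Exciting a set $A$ makes the union $K(A)$ of its clusters fire. We write $K=K(0)$. We always take the critical value $\beta=\beta_c$, and we assume

$$\alpha<1,\qquad\text{or}\qquad \alpha<2\ \text{ and }\ \alpha\le d/3. \tag{1}$$

The upper critical dimension is $d=3\alpha$. For $d=1$ and $d=2$, condition (1) includes networks on both sides of it. Define

$$D=\min\Big\{2\alpha,\frac{d+\alpha}2\Big\},\qquad b=d-D,\qquad \zeta=1-\frac\alpha D=\min\Big\{\frac12,\frac{d-\alpha}{d+\alpha}\Big\}. \tag{2}$$

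The number $D$ is the fractal dimension of large avalanches, and $P(|K|\ge n)=n^{-\zeta+o(1)}$ (see Appendix A).

### 2.2 The input

Fix a strength $\phi>0$, an exponent $\sigma>0$, and a symmetric probability distribution $g$ on $\mathbb Z^d$ with $g(x)\asymp(1+|x|)^{-d-\sigma}$. When $x$ fires, each neuron $y$ receives an independent Poisson number of inputs with mean $\phi g(y-x)$. We draw each input as an *arrow* from $x$ to $y$. Arrows are independent of links. Let $N(A)$ be the set of heads of the arrows that start in $A$.

The avalanche after $j$ rounds of input, and its size, are

$$X_0=K,\qquad X_j=X_{j-1}\cup K(N(X_{j-1})),\qquad S_j=|X_j|.$$

Thus $X_k$ consists of the neurons that can be reached from the origin using links and at most $k$ arrows.

The case $k=1$ corresponds to [6]: an avalanche of size $m$ brings $\phi m$ inputs on average, and these cause one aftershock. Large $\sigma$ describes input aimed at the active region. Small $\sigma$ describes diffuse input, closer to the uniform input of the fully connected model.

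## 3 Results and interpretation

### 3.1 Impact of input on the exponent

Put

$$\kappa=\frac1\zeta\,\min\Big\{1,\ \max\Big(\frac bD,\frac b{b+\sigma}\Big)\Big\}. \tag{3}$$

**Theorem 3.1.** *Assume (1). For every fixed $\phi>0$, $\sigma>0$ and $k\ge0$,*

$$P(S_k\ge n)=n^{-\zeta\kappa^{-k}+o(1)}\qquad(n\to\infty). \tag{4}$$

*The same holds for any $\alpha<d$ at which the correlation length condition (CL) of Appendix A is satisfied.*

In the usual convention, the size exponent is $\tau_k=1+\zeta\kappa^{-k}$. For one round of input its values are as follows.

| Connectivity | Without input, $\tau_0$ | With input, $\tau_1$ |
|---|---|---|
| $\alpha\le d/4$ | $\dfrac32$ | $\dfrac54$ |
| $d/4\le\alpha\le d/3$ | $\dfrac32$ | $\dfrac54+\dfrac{\min(\sigma,\,4\alpha-d)}{4(d-2\alpha)}$ |
| $\alpha\ge d/3$ | $\dfrac{2d}{d+\alpha}$ | $\dfrac{2d}{d+\alpha}-\dfrac{2(d-\alpha)(\alpha-\sigma)_+}{(d+\alpha)^2}$ |

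The first row extends the $5/4$ law to spatial networks. The second row shows that input splits the mean-field class: networks with the same undriven exponent have a continuum of driven exponents. The two rows meet at a second critical dimension, $d=4\alpha$.

The third row contains the regime in which input has no effect on the exponent. We have $\kappa=1$ exactly when $d\le3\alpha$ and $\sigma\ge\alpha$. In this regime $\tau_k=\tau_0$ for every input strength and every finite number of rounds.

### 3.2 Saturation of the input

The following heuristic explains (3). It is not used in the proofs.

An avalanche of size $m$ occupies a region of diameter about $r=m^{1/D}$. The largest cascade started by $M$ independent inputs has size about $M^{1/\zeta}$. Inputs that land close together are not independent, and those gathered in a region of diameter $\rho$ are worth at most about $\rho^b$ independent ones.

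Inputs near the avalanche are therefore worth $\min(m,r^b)$. About $m\rho^{-\sigma}$ inputs land at distance $\rho>r$, and these are worth $\min(m\rho^{-\sigma},\rho^b)$. Optimizing over $\rho$ gives an aftershock of size $m^\kappa$.

The upper bound (Appendix B) makes this saturation rigorous by a recursion over scales. Either one of the two end clusters of a chain of cascades is small, so that it hardly grows when longer links are added, or both are large, so that the available space bounds their contribution. The lower bounds are proved in Appendices C and D.

### 3.3 Response to a weak stimulus

Suppose every neuron receives an independent Poisson number of initial stimuli with mean $h$. Let $M_k(h)$ be the probability that a given neuron has fired after $k$ rounds of input. Reversing all arrows preserves their law, so

$$M_k(h)=1-E\,e^{-hS_k}. \tag{5}$$

The right side lies between $(1-e^{-1})P(S_k\ge1/h)$ and $E\min(hS_k,1)$. Under the assumptions of Theorem 3.1, it follows that

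$$M_k(h)=h^{\zeta\kappa^{-k}+o(1)}\qquad(h\to0).$$

Response exponents of this kind underlie the large dynamic range of critical networks [11]. In our model, input lowers the response exponent exactly when $d>3\alpha$ or $\sigma<\alpha$.

## 4 Conclusion

In the networks studied here, the strength of the input does not affect the exponent, in agreement with [6]. The geometry of the network and of the input does. Above the upper critical dimension, input of any range lowers the exponent. At and below it, the decrease expected in [6] occurs only when $\sigma<\alpha$.

Driven avalanches can thus reveal features of the connectivity that the undriven exponent hides. For example, a planar network with $\alpha=6/11$ and $\sigma\ge2/11$ has $\tau_0=1.5$ and $\tau_1=1.3$, the two values that [6] quotes from the experiment [16]. This illustrates the formula and is not a fit to data.

The theorem concerns tail probabilities up to factors $n^{o(1)}$, in a network tuned to criticality, with a fixed number of rounds. We have not determined logarithmic corrections or treated a number of rounds that grows with $n$. We conjecture that (3) and (4) also hold for short-range percolation below six dimensions, with $D$ the fractal dimension and $\zeta=b/D$. In the plane, input would then change the exponent exactly when $\sigma<43/24$.

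## Appendix

We write $B_r=\{x\in\mathbb Z^d:|x|\le r\}$, $\langle x\rangle=1+|x|$ and $a\wedge a'=\min(a,a')$. Constants $c,C>0$ may depend on $d,\alpha,g,\phi,k$. We use the Harris and BK inequalities [7], and the tree-graph inequality [1]

$$P(x\leftrightarrow y,\ x\leftrightarrow z)\le\sum_wP(x\leftrightarrow w)P(w\leftrightarrow y)P(w\leftrightarrow z).$$

### A Clusters with a cut-off

**Definition A.1.** For each pair $\{x,y\}$, take an independent Poisson process of links with *marks* $s\ge|x-y|$ and intensity $\beta_c(d+\alpha)s^{-d-\alpha-1}ds$. The resulting clusters are those of Section 2.1. Let $K_r(A)$ be the set reached from $A$ through links with marks at most $r$. Put $K_r=K_r(0)$ and

$$T(x)=P(x\in K),\qquad T_r(x)=P(x\in K_r),\qquad\chi_r=E|K_r|.$$

Links with marks above $r$ are independent of the other links. For $r\ge1$, their expected number at a given neuron is at most $Cr^{-\alpha}$.

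This cut-off, and the method of comparing different cut-offs through long links, come from [8, 9]. The correlation length condition of [9] is

$$\text{for every }p>0\text{ there is }C_p\text{ with }\ \sum_x|x|^pT_r(x)\le C_pr^p\chi_r\ \text{ for all }r\ge1. \tag{CL}$$

It holds under (1), by [9, Corollary II.1.4 and Theorem II.1.5]. From now on we assume only $\alpha<d$ and (CL). We need the following known facts.

**Theorem A.2 (Hutchcroft).** *Assume $\alpha<d$ and (CL).*

**i.** *We have $T(x)\le C\langle x\rangle^{\alpha-d}$ and $T_r(x)\le C\langle x\rangle^{\alpha-d}H(|x|/r)$ for $r\ge1$, where $H$ is bounded and decays faster than any power* [9, Theorem II.1.7].

**ii.** *We have $P(|K|\ge n)=n^{-\zeta+o(1)}$* [8, Theorem I.1.6], [9, Theorem II.1.10], [10, Theorem III.1.2].

**iii.** *If $d<3\alpha$, then $E|K\cap B_r|^p\asymp r^{\alpha+(p-1)D}$ for each integer $p\ge1$* [9, Theorem II.1.10].

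It follows that, for $r,v\ge1$ and $p>0$,

$$\chi_r\asymp r^\alpha,\qquad\sum_{|x|>vr}T_r(x)\le C_pr^\alpha v^{-p}. \tag{6}$$

The upper bounds come from summing part i. For the lower bound, split a simple path at its links with marks above $r$. BK gives $E|K|\le\sum_{m\ge0}\chi_r(Cr^{-\alpha}\chi_r)^m$, while $E|K|=\infty$ by part ii.

For $r\ge1$, define $a(r)\ge1$ by $E[|K|\wedge a(r)]=r^\alpha$. Part ii and Markov's inequality give

$$a(r)=r^{D+o(1)},\qquad P(|K|>a(r))\le r^{\alpha-D+o(1)}. \tag{7}$$

**Definition A.3.** A *content* is a nonnegative function $f$ on finite subsets of $\mathbb Z^d$ that is increasing and translation invariant, with $f(\emptyset)=0$ and $f(A\cup A')\le f(A)+f(A')$.

**Lemma A.4.** *Let $f$ be a content and $A$ a finite set. Let $1\le r<\infty$, $r\le R\le\infty$ and $1\le a\le\infty$. Then*

$$E\big[f(K_R(A));\,|K_R(A)|\le a\big]\le Ef(K_r(A))+Cr^{-\alpha}\,E\big[|K_R(A)|\wedge a\big]\,Ef(K_r). \tag{8}$$

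*Moreover, there is $C_0\ge1$, depending only on $d$ and $\alpha$, such that*

$$Ef(K_R)\le C_0(R/r)^\alpha Ef(K_r)\qquad(R<\infty), \tag{9}$$

$$E\big[f(K_R);\,|K_R|\le a(r)\big]\le C_0Ef(K_r), \tag{10}$$

$$E\big[|K(A)|\wedge a(r)\big]\le C_0E|K_r(A)|. \tag{11}$$

*Proof.* Call a link short if its mark is at most $r$, and long if its mark lies in $(r,R]$. First discover $K_r(A)$. Then process discovered neurons one at a time. To process $x$, reveal the long links at $x$ that have not yet been examined. For each of them in turn, if its other endpoint $y$ is undiscovered, discover the piece $K_r(y)$. Stop when $\lfloor a\rfloor$ neurons have been processed or none remain.

Short links between undiscovered neurons have not been examined. Given the past, each new piece is therefore stochastically contained in a translate of $K_r$. So each processed neuron adds pieces whose total content has conditional mean at most $Cr^{-\alpha}Ef(K_r)$. At most $|K_R(A)|\wedge a$ neurons are processed. If $|K_R(A)|\le a$, then $K_r(A)$ and the pieces cover $K_R(A)$. This proves (8).

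Take $A=\{0\}$. The choice $a=\infty$ gives (9) by (6), and the choice $a=a(r)$ gives (10).

For (11), take $R=\infty$ and condition on $K_r(A)$. On average at most $Cr^{-\alpha}|K_r(A)|$ long links leave this set. Each leads to a cluster in its complement, whose size is stochastically at most $|K|$. The function $m\mapsto m\wedge a(r)$ is subadditive and $E[|K|\wedge a(r)]=r^\alpha$, so (11) follows. ∎

### B The upper bound

Put $\gamma=\max\{1,D/(b+\sigma)\}$, so that

$$\kappa=\frac{\min(D,\gamma b)}{D-\alpha}.$$

Since $2D\le d+\alpha$, we have $b\ge D-\alpha$, and hence $\kappa\ge1$.

For $t\ge1$, define the scales $r_j=t^{\kappa^j}$. We write $A(t)\preceq A'(t)$ if for every $\varepsilon>0$ there is $C_\varepsilon$ with $A(t)\le C_\varepsilon t^\varepsilon A'(t)$ for all $t\ge1$. Such bounds remain valid when $t$ is replaced by a fixed positive power of $t$.

Let $K^0,K^1,\dots$ be the cluster maps of independent copies of the network. Let $N^1,N^2,\dots$ be independent copies of the input. Define

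$$Q(s_0,\dots,s_k)=E\big|K^k_{s_k}N^k\cdots K^1_{s_1}N^1K^0_{s_0}(0)\big|.$$

A *route* consists of simple paths numbered $0,\dots,k$, called segments, which may have length zero. Segment $j$ uses links of copy $j$ with marks at most $s_j$. An arrow of $N^j$ leads from the end of segment $j-1$ to the start of segment $j$. Thus $Q$ is the expected number of distinct endpoints of routes from the origin.

**Lemma B.1.** *For every $k\ge0$,*

$$Q(r_0,\dots,r_k)\preceq r_k^D\,t^{\alpha-D}. \tag{12}$$

*Proof.* If $b\ge D$, then $D=2\alpha$ and $\kappa=2$. A union bound gives $Q\le\phi^k\prod_j\chi_{r_j}\le Cr_k^{2\alpha}t^{-\alpha}$, which is (12).

Suppose now that $b<D$. Then $\kappa=\gamma b/(D-\alpha)\ge\gamma$, and the scales $\rho_j=r_j^\gamma$ satisfy

$$r_j\le\rho_j\le r_{j+1},\qquad\rho_j^{\,b}=r_{j+1}^{D-\alpha},\qquad r_j^D\le\rho_j^{\,b+\sigma}. \tag{13}$$

For $k=0$, (12) follows from (6). For $k\ge1$, write $\rho=\rho_{k-1}$ and

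$$q_k(t)=\rho^{-\alpha}Q(r_0,\dots,r_{k-1},\rho),\qquad w(t)=(r_k/t)^{D-\alpha}=t^{\alpha-D}\rho^b.$$

The function $w$ is nondecreasing and at least $1$. We prove by induction on $k$ that

$$q_k(t)\preceq w(t). \tag{14}$$

This implies (12). Indeed, let $\Xi$ be the set of neurons reached by the last arrow. Then $Q(r_0,\dots,r_{k-1},s)=Ef(K_s)$ for the content $f(B)=\sum_yP(\Xi\cap(y+B)\ne\emptyset)$. So (9) gives $Q(r_0,\dots,r_k)\le C_0r_k^\alpha q_k(t)$.

Assume (14), and hence (12), for fewer than $k$ rounds. Replacing $t$ by $r_j$ gives

$$Q(r_j,\dots,r_{k-1},\rho)\preceq\rho^\alpha(r_k/r_j)^{D-\alpha}\qquad(1\le j\le k). \tag{15}$$

For $j=k$ the left side means $\chi_\rho$.

Fix $\lambda>1$ and let $t\ge\lambda$. Primes denote the scales at $t'=t/\lambda$. Constants implicit in $\preceq$ may now depend on $\lambda$, but $C_0$ does not. Among the routes with cut-offs $(r_0,\dots,r_{k-1},\rho)$, call a route *regular* if

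- all its arrows have length at most $\rho$, and
- for $1\le j\le k-1$, all marks in segment $j$ are at most $r_j'$.

**Step 1: routes that are not regular.** Suppose segment $j$, with $1\le j\le k-1$, contains a link with mark above $r_j'$. Split the route at this link. By BK, (12) and (15), the expected number of endpoints of such routes is at most

$$Q(r_0,\dots,r_j)\,C(r_j')^{-\alpha}\,Q(r_j,\dots,r_{k-1},\rho)\preceq r_j^Dt^{\alpha-D}\,r_j^{-\alpha}\,\rho^\alpha(r_k/r_j)^{D-\alpha}=\rho^\alpha w.$$

Suppose instead that arrow $j$, with $1\le j\le k$, is longer than $\rho$. Splitting at this arrow gives the bound

$$Q(r_0,\dots,r_{j-1})\,C\rho^{-\sigma}\,Q(r_j,\dots,r_{k-1},\rho)\preceq\rho^\alpha w\;r_{j-1}^D\,\rho_{j-1}^{-b}\,\rho^{-\sigma}\le\rho^\alpha w,$$

where we used (13) and $\rho\ge\rho_{j-1}$.

**Step 2: regular routes with a small end cluster.** The *core* of a route is what remains after its first and last segments are deleted. Regularity is a property of the core. For finite deterministic sets $A$ and $B$, put

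$$F(A,B)=\sum_yP(\text{some regular core starts in }A\text{ and ends in }y+B).$$

This is a content in each variable separately. Let $K_t$ and $\widetilde K_\rho$ be independent cut-off clusters of the origin. The expected number of endpoints of regular routes is $EF(K_t,\widetilde K_\rho)$. By the definition of regularity,

$$EF(K_{t'},\widetilde K_{\rho'})\le(\rho')^\alpha q_k(t').$$

Apply (10) in the first variable and (9) in the second. This gives

$$E\big[F(K_t,\widetilde K_\rho);\,|K_t|\le a(t')\big]\le C_0^2\rho^\alpha q_k(t').$$

Now apply (9) in the first variable and (10) in the second. Since $\lambda\rho'\le\rho$,

$$E\big[F(K_t,\widetilde K_\rho);\,|\widetilde K_\rho|\le a(\rho')\big]\le C_0^2\lambda^\alpha(\rho')^\alpha q_k(t')\le C_0^2\rho^\alpha q_k(t').$$

**Step 3: regular routes with two large end clusters.** By independence and (7),

$$P\big(|K_t|>a(t'),\ |\widetilde K_\rho|>a(\rho')\big)\preceq t^{\alpha-D}\rho^{\alpha-D}.$$

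Fix $\delta>0$. Each term in the sum defining $F$ is at most $1$. On the event above, the terms with $|y|\le(2k+1)t^\delta\rho$ therefore have expected sum

$$\preceq t^{d\delta}\rho^d\,t^{\alpha-D}\rho^{\alpha-D}=t^{d\delta}\rho^\alpha w.$$

A regular route to any other $y$ has a segment with displacement greater than $t^\delta\rho$. All cut-offs are at most $\rho$, so these terms have expected sum at most

$$(k+1)\phi^k\chi_\rho^k\sum_{|x|>t^\delta\rho}T_\rho(x).$$

This is bounded in $t$, by (6) with $p$ large. Since $\delta$ is arbitrary, the total contribution of Step 3 is $\preceq\rho^\alpha w$.

**Step 4: iteration.** Adding the three contributions, we obtain for every $\varepsilon>0$

$$q_k(t)\le2C_0^2\,q_k(t/\lambda)+C_{\lambda,\varepsilon}\,t^\varepsilon w(t)\qquad(t\ge\lambda).$$

Given $\varepsilon$, choose $\lambda$ with $\lambda^\varepsilon=4C_0^2$. The ratio $m(t)=q_k(t)/(t^\varepsilon w(t))$ then satisfies $m(t)\le\frac12m(t/\lambda)+C_{\lambda,\varepsilon}$. It is bounded on $[1,\lambda]$, hence on $[1,\infty)$. This proves (14). ∎

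**Theorem B.2.** *Assume $\alpha<d$ and (CL). For every fixed $k$, we have $P(S_k\ge n)\le n^{-\zeta\kappa^{-k}+o(1)}$.*

*Proof.* Let $Y_0=X_0$ and $Y_j=X_j\setminus X_{j-1}$. Every neuron of $Y_j$ is joined to $N(Y_{j-1})$ by links that avoid $X_{j-1}$. Neither these links nor the arrows from $Y_{j-1}$ have been examined in earlier rounds. Hence there is a coupling with $Y_j\subset Z_j$ for all $j$, where

$$Z_0=K^0(0),\qquad Z_j=K^j(N^j(Z_{j-1})).$$

Let $\mathcal E_j$ be the event that $|Z_i|\le a(r_i)$ for all $i\le j$, with $\mathcal E_{-1}$ the sure event. Put $u_j=E[|Z_j|\wedge a(r_j);\,\mathcal E_{j-1}]$. We claim that

$$u_j\preceq r_j^Dt^{\alpha-D}. \tag{16}$$

For $j=0$ this holds because $u_0=t^\alpha$. Fix $j\ge1$. For $0\le i<j$, define

$$f_i(A)=E\big|K^j_{r_j}N^j\cdots K^{i+1}_{r_{i+1}}N^{i+1}(A)\big|,\qquad v_i=E[f_i(Z_i);\,\mathcal E_i],$$

and set $v_{-1}=Q(r_0,\dots,r_j)$. Each $f_i$ is a content, and $Ef_i(K_{r_i})=Q(r_i,\dots,r_j)$.

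By (11), $u_j\le C_0v_{j-1}$. Next apply (8) to copy $i$ of the network, conditionally on the earlier rounds and on $N^i$. Take $R=\infty$, $r=r_i$, $a=a(r_i)$ and $A=N^i(Z_{i-1})$, with $A=\{0\}$ when $i=0$. This gives

$$v_i\le v_{i-1}+Cr_i^{-\alpha}u_i\,Q(r_i,\dots,r_j).$$

Lemma B.1, with $r_i$ in place of $t$, gives $Q(r_i,\dots,r_j)\preceq r_j^Dr_i^{\alpha-D}$. Therefore

$$u_j\preceq r_j^D\Big(t^{\alpha-D}+\sum_{i<j}u_ir_i^{-D}\Big),$$

and (16) follows by induction.

By (7) and (16),

$$P(\mathcal E_k^c)\le\sum_{j\le k}\frac{u_j}{a(r_j)}\preceq t^{\alpha-D}.$$

On $\mathcal E_k$ we have $S_k\le(k+1)a(r_k)=t^{D\kappa^k+o(1)}$. Since $(D-\alpha)/D=\zeta$, the theorem follows. ∎

**Remark.** If $\kappa=1$, the matching lower bound follows from $S_k\ge|K|$ and Theorem A.2 ii. It remains to treat $\kappa>1$.

### C The lower bound below the upper critical dimension

For $d<3\alpha$, the condition $\kappa>1$ is equivalent to $\sigma<\alpha$.

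**Theorem C.1.** *Assume $d/3<\alpha<d$, (CL) and $\sigma<\alpha$. Then $P(S_k\ge n)\ge cn^{-\zeta\kappa^{-k}}$ for all $n\ge1$.*

*Proof.* Here $2D=d+\alpha$ and $\kappa=D/(b+\sigma)$. Let $V=|K\cap B_r|$. By Theorem A.2 iii, for a small fixed $\delta>0$,

$$E[V^2;\,V\ge\delta r^D]\ge EV^2-\delta r^DEV\ge cr^{\alpha+D}.$$

Since $EV^4\le Cr^{\alpha+3D}$, Cauchy–Schwarz gives $P(V\ge\delta r^D)\ge cr^{\alpha-D}$.

Call $x$ *$r$-rich* if $|K(x)\cap(x+B_r)|\ge\delta r^D$. Let $W$ be the number of $r$-rich neurons in $B_r$. Then $EW\ge cr^{d+\alpha-D}=cr^D$. Applying BK to pairs in different clusters gives

$$EW^2\le(EW)^2+\sum_{x,y\in B_r}T(x-y)\le(EW)^2+Cr^{2D}.$$

Hence $P(W>0)\ge c$.

Take $r_j=t^{\kappa^j}$ as before. By the Harris inequality, with probability at least $ct^{\alpha-D}$ the origin is $t$-rich and each $B_{r_j}$, $1\le j\le k$, contains an $r_j$-rich neuron. Condition on links for which this happens. There are then sets $A_j\subset B_{2r_j}$, $0\le j\le k$, each contained in one cluster, with $|A_j|\ge\delta r_j^D$ and $A_0\subset K$. The clusters need not be distinct.

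Since $r_{j-1}^D=r_j^{b+\sigma}$, the Poisson number of arrows from $A_{j-1}$ to $A_j$ has mean at least

$$c\,r_{j-1}^D\,r_j^D\,r_j^{-d-\sigma}=c.$$

By the Harris inequality for the arrows, such an arrow exists for every $j$ with conditional probability at least $c$. In that case $A_k\subset X_k$. Thus $P(S_k\ge\delta t^{D\kappa^k})\ge ct^{\alpha-D}$ for all $t\ge1$, which is the assertion. ∎

### D The lower bound at and above the upper critical dimension

Now $D=2\alpha$, $b=d-2\alpha$ and $\zeta=1/2$. We bound the response (5) from below, thinning the input until different cascades rarely collide. Collisions are estimated by the classical method of [1].

**Lemma D.1.** *Fix $U\subset\mathbb Z^d$ and $R\ge1$, and write $\psi=T_R$. Let $\Xi$ be a Poisson process with bounded intensity $\mu$, independent of the links. Let $V$ be the set of neurons joined to $\Xi$ by a path with marks at most $R$ and no vertex in $U$. With $\nu=\psi*\mu$,*

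$$\nu(x)-\sum_w\psi(x-w)\,\nu(w)\big(\mathbf 1_U(w)+\nu(w)\big)\le P(x\in V)\le\nu(x), \tag{17}$$

$$P(x,z\in V)\le\nu(x)\nu(z)+\sum_w\nu(w)\,\psi(x-w)\,\psi(z-w). \tag{18}$$

*Proof.* Let $K^U(x)$ be the set joined to $x$ by such paths. It is empty if $x\in U$. We have $P(x\in V)=E[1-e^{-\mu(K^U(x))}]$. Splitting a path at a vertex of $U$ and using BK gives

$$\psi(x-y)-\sum_{w\in U}\psi(x-w)\psi(w-y)\le P(y\in K^U(x))\le\psi(x-y).$$

The tree-graph inequality gives $E[\mu(K_R(x))^2]\le\sum_w\psi(x-w)\nu(w)^2$. Now (17) follows from $s-s^2\le1-e^{-s}\le s$.

If $x,z\in V$, then either the two connections to $\Xi$ occur disjointly, or one point of $\Xi$ is joined to both $x$ and $z$. BK bounds the first case and the tree-graph inequality bounds the second. This gives (18). ∎

**Theorem D.2.** *Assume $\alpha\le d/3$, (CL) and $\kappa>1$. For every fixed $k$, we have $P(S_k\ge n)\ge n^{-\zeta\kappa^{-k}-o(1)}$.*

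*Proof.* Fix $\kappa'\in(1,\kappa)$ and let $t\to\infty$. For $0\le j\le k$, put

$$R_j=t^{(\kappa')^{k-j}},\qquad\psi_j=T_{R_j},\qquad\eta_j=R_j^{\alpha(\kappa'-2)},\qquad h=\frac{R_0^{-2\alpha}}{\log t}.$$

In this proof we abbreviate $\chi_{R_j}$ to $\chi_j$. By (6), for $j\ge1$,

$$\eta_j\chi_j^2\asymp\chi_{j-1},\qquad\chi_j\le\chi_{j-1}. \tag{19}$$

Let $\ell_j=R_j^\gamma$ if $\gamma>1$, and $\ell_j=\log t$ if $\gamma=1$. Let $e_j$ be the uniform distribution on $B_{\ell_j}$, and put $\theta_j=\psi_j*e_j$.

If $\gamma>1$, then $\gamma b=\alpha\kappa$ and $\gamma\sigma=\alpha(2-\kappa)$. Since $\kappa'<\kappa\le2$, we have $\eta_j\ell_j^\sigma\to0$ in both cases. Hence $\eta_je_j\le\phi g$ for large $t$.

**Step 1: two convolution estimates.** Put $G=T*T$. Theorem A.2 i gives $G(x)\le C\langle x\rangle^{-b}$. We claim that

$$\|\theta_j*G\|_\infty\to0,\qquad\eta_j\|\theta_j*\theta_j*G\|_\infty\to0. \tag{20}$$

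If $\gamma>1$, then $\|e_j*G\|_\infty\le C\ell_j^{-b}=CR_j^{-\alpha\kappa}$. The two quantities in (20) are at most $CR_j^{\alpha(1-\kappa)}$ and $CR_j^{\alpha(\kappa'-\kappa)}$, and both tend to zero.

If $\gamma=1$, then $\kappa=\min(2,b/\alpha)>1$, so $d>3\alpha$. Therefore $(T*G)(x)\le C\langle x\rangle^{3\alpha-d}$, and the first quantity is at most $C\ell_j^{3\alpha-d}$. For the second, split the sum $\sum_zG(z)(\psi_j*\psi_j)(x-z)$ at $|z|=R_j$.

- The part with $|z|>R_j$ is at most $CR_j^{-b}\chi_j^2\le CR_j^{4\alpha-d}$.
- In the other part, use $\psi_j*\psi_j\le G$ and Cauchy–Schwarz. The sum of $G^2$ over any ball of radius $R_j$ is at most $CR_j^{(4\alpha-d)_+}\log R_j$.

As $(4\alpha-d)_+=\alpha(2-\kappa)$, the second quantity is at most $CR_j^{\alpha(\kappa'-\kappa)}\log R_j$. This proves (20).

**Step 2: a thinned process.** Let $\Xi_0$ be the initial stimuli, with intensity $\mu_0=h$, and let $U_{-1}=\emptyset$. Given $\Xi_j$ and $U_{j-1}$, define $V_j$ as in Lemma D.1 with $R=R_j$, and put $U_j=U_{j-1}\cup V_j$.

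For $j\ge1$, retain each arrow from $x\in V_{j-1}$ to $y$ independently with probability $\eta_je_j(y-x)/(\phi g(y-x))$. Let $\Xi_j$ consist of the heads of the retained arrows.

The sets $V_j$ are disjoint, so no arrow is examined twice. Finding $U_{j-1}$ requires examining only links with an endpoint in $U_{j-1}$. Given the past, the links between neurons outside $U_{j-1}$ therefore have their original law, and $\Xi_j$ is an independent Poisson process with intensity $\mu_j=\eta_je_j*\mathbf 1_{V_{j-1}}$. So Lemma D.1 applies conditionally, with $\nu_j=\psi_j*\mu_j$.

The construction is translation invariant in law, and every neuron of $V_k$ fires within $k$ rounds. Hence $M_k(h)\ge p_k$, where $p_j=P(0\in V_j)$.

**Step 3: collisions are rare.** Define

$$\bar p_j=h\chi_0\prod_{i=1}^j\eta_i\chi_i,\qquad L_j=\frac{\chi_j}{\bar p_j}\,\sup_zE\big[\nu_j(0)\big(\mathbf 1_{U_{j-1}}(z)+\nu_j(z)\big)\big].$$

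We have $E\nu_0(0)=\bar p_0$, and $E\nu_j(0)=\eta_j\chi_jp_{j-1}$ for $j\ge1$. Taking expectations in (17) gives, by induction,

$$E\nu_j(0)-L_j\bar p_j\le p_j\le E\nu_j(0)\le\bar p_j.$$

Consequently

$$p_k\ge\bar p_k\,(1-L_0-\dots-L_k). \tag{21}$$

The upper bound in (17), together with (18), also gives

$$P(0\in V_j,\ z\in U_j)\le\bar p_j\big(G(z)+L_j/\chi_j\big). \tag{22}$$

For $j\ge1$ we have $\nu_j=\eta_j\theta_j*\mathbf 1_{V_{j-1}}$, and $\theta_j$ has total mass $\chi_j$. Insert this into the definition of $L_j$ and apply (22) at level $j-1$. The result is

$$L_j\le\|\theta_j*G\|_\infty+\eta_j\|\theta_j*\theta_j*G\|_\infty+\frac{\chi_j+\eta_j\chi_j^2}{\chi_{j-1}}\,L_{j-1}.$$

By (19) and (20), $L_j\le o(1)+CL_{j-1}$. Also $L_0=h\chi_0^2\to0$. Hence $L_j\to0$ for every $j\le k$. Now (21) and (19) give, for large $t$,

$$M_k(h)\ge\frac{\bar p_k}2\asymp\frac{h\chi_0^2}{\chi_k}\asymp\frac{t^{-\alpha}}{\log t}.$$

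As $t$ varies, $h=t^{-2\alpha(\kappa')^k}/\log t$ takes all sufficiently small values. Letting $\kappa'\uparrow\kappa$, we conclude that

$$M_k(h)\ge h^{z+o(1)}\quad(h\to0),\qquad\text{where } z=\zeta\kappa^{-k}<1. \tag{23}$$

**Step 4: from the response to the tail.** By (5),

$$P(S_k\ge n)\ge M_k(h)-hE[S_k\wedge n].$$

Take $h=n^{-1-\varepsilon}$ with $\varepsilon>0$. By (23), the first term is at least $n^{-z-\varepsilon z-o(1)}$. By Theorem B.2, the second is at most $n^{-z-\varepsilon+o(1)}$, which is of smaller order because $z<1$. Letting $\varepsilon\downarrow0$ finishes the proof. ∎

Theorem B.2, the remark following it, and Theorems C.1 and D.2 together prove Theorem 3.1.
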